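# Global Last-Iterate Convergence to the Riley Outcome in Spence Signaling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether first-order learning reaches an equilibrium of Spence's signaling model, and which one it reaches. Each Sender type runs exponential weights, and the Receiver adjusts wages by gradient ascent on posterior payoffs. Suppose that the Receiver's learning rate decays most slowly and that the rates of higher types decay faster than those of lower types. We prove that, on a fine generic grid of signals, the last iterate converges from every interior initialization to the Riley equilibrium of the grid. This holds for any number of types, any full-support prior and any increasing single-crossing costs. If the grid contains the least-cost separating signals, the limit is exactly the Riley outcome, even when every type prefers pooling. On other grids the limit can be semi-separating, and no optimistic step is needed to reach it. Some condition on the rates is necessary: if the lowest type learns most slowly, pooling attracts an open set of initializations. For two types, we also prove a global selection theorem for entropic mirror ascent and its optimistic variant with constant step sizes.

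## 1 Introduction

A theory of learning in signaling games has to explain both whether play settles and where it settles. The standard test case is the job-market model of Spence [1973]. It has many perfect Bayesian equilibria (PE), which may be pooling, separating or semi-separating. Economists usually select the least-cost separating outcome of Riley [1979], and justify this choice by restricting beliefs at unused signals [Cho and Kreps, 1987, Cho and Sobel, 1990].

Sahitaj, Tsikiridis and Bichler [2026] study first-order methods in which the Receiver's feedback at each signal is the payoff under the current Bayes posterior. They prove local convergence to strict separating equilibria. They also prove global average-iterate convergence when honest signaling is a dominant strategy. For games in which pooling and separating equilibria coexist, and for semi-separating equilibria, their evidence is experimental. They show that monotonicity and the Minty condition can fail even in binary games, so the usual routes to a global theorem are closed.

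Their feedback model has a feature that we exploit. Under exponential weights every signal keeps a positive probability, so the Receiver continues to learn at full speed at signals that are disappearing from play. Off-path beliefs are then produced by the dynamics. We show that this can force global convergence and select the Riley outcome.

### 1.1 Our Results

Theorem 1 is the main result. Type $i$ runs exponential weights with a rate of order $t^{-b_i}$, and the Receiver runs gradient ascent with a rate of order $t^{-b_0}$. If
$$0\le b_0<b_1<\dots<b_n<1,$$
then strategies, wages and beliefs converge from every interior initialization to the Riley equilibrium, provided that the signal grid is fine and has no ties. The exponents can be arbitrarily close to one another and need no tuning to the payoffs or the prior.

The limit is not strict, and it leaves most signals unused. It therefore lies outside the variational stability theory of Sahitaj et al. To our knowledge, Theorem 1 is the first global last-iterate convergence result for learning in Spence's model with an arbitrary number of types.

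Proposition 1 shows that the conclusion fails when the lowest type is the slowest learner. Theorem 2 treats the unmodified constant-step algorithms OMA and Opt. OMA of Sahitaj et al. With two types, they select the Riley outcome globally, up to a window of signals that shrinks with the mesh.

**Table 1.** Convergence guarantees.

| Games | Dynamics | Guarantee | Result |
|---|---|---|---|
| Strict separating PE | Mirror descent, dual averaging | Local, last iterate | Sahitaj et al. |
| Dominant honest signals | Coarse-trigger regret minimization | Global, average iterate | Sahitaj et al. |
| Spence, any number of types | Ordered rates | Global, last iterate, Riley equilibrium | Theorem 1 |
| Spence, any number of types | Lowest type slowest | Pooling attracts an open set | Proposition 1 |
| Spence, two types | OMA, Opt. OMA | Global, last iterate, Riley up to a window | Theorem 2 |

All results use exact expected-payoff feedback and are asymptotic. We leave open whether equal Sender rates suffice with three or more types.

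### 1.2 Related Work

**Dynamics in costly signaling.** Nöldeke and Samuelson [1997] and Jacobsen, Jensen and Sloth [2001] study adjustment processes with rare perturbations. Both find support for the Riley outcome, although in the first paper it need not be selected when the high type prefers pooling. These results concern long-run distributions as the perturbations vanish. Wagner [2013] and Hofbauer and Pawlowitsch analyze replicator and best-response dynamics in two-type games, where pooling and hybrid behavior can persist. Fudenberg and He [2018, 2026] derive off-path beliefs from patient experimentation. They characterize limits of steady states, whereas we prove convergence of trajectories.

**Selection of the Riley outcome.** Our argument that pools unravel is a dynamic counterpart of the D1 argument of Cho and Kreps [1987]. Ordered rates lead the Receiver to attribute to the top type any signal that no type finds optimal. Similar optimism is built into the static competitive equilibria of Dubey and Geanakoplos [2002] and Azevedo and Gottlieb [2017], through a small mass of good types. That work suggests what the limit should be, and we prove that learning reaches it.

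**Multiple timescales.** Separating learning rates is a classical device [Borkar, 1997], applied to games by Leslie and Collins [2003]. Calvano, Possnig and Tolvanen [2026] pair a reinforcement-learning Sender with a faster Receiver. The usual reduction to differential equations does not apply directly here, because our trajectories approach a boundary on which the posterior is discontinuous.

## 2 Preliminaries

**Spence games.** There are $n\ge2$ types, with productivities $\theta_1<\dots<\theta_n$ and prior probabilities $\pi_i>0$. The Sender chooses a signal from a finite *grid* $\Sigma\subset[0,\bar s]$ that contains $0$ and $\bar s$. Its *mesh* $h$ is the largest gap between consecutive signals. The Receiver chooses a wage $a\in[\theta_1,\theta_n]$, and utilities are
$$u_S(i,s,a)=a-c_i(s),\qquad u_R(i,s,a)=-\tfrac12(a-\theta_i)^2 .$$
Each cost $c_i$ is continuous and strictly increasing on $[0,\bar s]$, with $c_i(0)=0$. We assume *single crossing*: each $d_i:=c_i-c_{i+1}$ is strictly increasing.

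We write $x_i\in\Delta(\Sigma)$ for the strategy of type $i$ and $w(s)$ for the wage at $s$. At a signal with positive probability, the posterior and its mean are
$$\mu(i\mid s)=\frac{\pi_ix_i(s)}{\sum_j\pi_jx_j(s)},\qquad m(s)=\sum_i\mu(i\mid s)\theta_i .$$
A profile $(x,w)$ is a PE if every type uses only optimal signals and $w(s)=m(s)$ at every used signal. At an unused signal, any wage in $[\theta_1,\theta_n]$ is optimal for some belief.

**The Riley outcome.** The Riley signals and payoffs are defined by
$$r_1=0,\qquad U_i^R=\theta_i-c_i(r_i),\qquad \theta_{i+1}-c_i(r_{i+1})=U_i^R. \tag{1}$$
We assume that $\bar s$ is large enough that $r_1<\dots<r_n<\bar s$ exist. Note that $U^R_{i+1}-U^R_i=d_i(r_{i+1})$. In the *Riley outcome*, type $i$ sends $r_i$ and is paid $\theta_i$.

The same construction can be carried out on a grid. Set $U_1=\omega_1=\theta_1$ and $\sigma_1=0$. Let $E_i(s):=U_i+c_i(s)$ be the indifference curve of type $i$, and define
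$$U_{i+1}=\max_{s\in\Sigma}\big[\min\{\theta_{i+1},E_i(s)\}-c_{i+1}(s)\big]. \tag{2}$$
The grid is *regular* if each of these problems has a unique maximizer $\sigma_{i+1}$. Put
$$\omega_{i+1}:=\min\{\theta_{i+1},E_i(\sigma_{i+1})\}=E_{i+1}(\sigma_{i+1}),\qquad \sigma_{n+1}:=\infty .$$

The maximand in (2) is the minimum of the strictly decreasing function $\theta_{i+1}-c_{i+1}$ and the strictly increasing function $U_i+d_i$. By induction, $(U_i,\sigma_i,\omega_i)\to(U_i^R,r_i,\theta_i)$ as $h\to0$. If $\Sigma$ contains $r_1,\dots,r_n$, then it is regular and these limits hold with equality.

A grid is *fine* if its mesh is below a threshold that depends only on $(\theta,\pi,c)$. In particular, on a fine grid the $\sigma_i$ are strictly increasing and $\omega_{i+1}>\theta_i$. Almost every fine grid is regular. Indeed, a tie in (2) involves two neighboring signals, and it determines the upper one from the signals below it.

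**Lemma 1.** *On a regular grid, the following hold for $s\in\Sigma$.*

1. *If $i<n$ and $s<\sigma_{i+1}$, then $E_i(s)<E_{i+1}(s)<\theta_{i+1}$.*
2. *If $i<n$ and $s\ge\sigma_{i+1}$, then $E_i(s)\ge E_{i+1}(s)$, strictly if $s>\sigma_{i+1}$.*
3. *If $s>\sigma_i$, then $E_i(s)>\theta_i$.*

*Proof.* Part 2 holds because $E_i(\sigma_{i+1})\ge\omega_{i+1}=E_{i+1}(\sigma_{i+1})$ and $E_i-E_{i+1}$ is strictly increasing. For $s\ne\sigma_{i+1}$, regularity gives $\min\{\theta_{i+1},E_i(s)\}<E_{i+1}(s)$. If $s<\sigma_{i+1}$, then $E_{i+1}(s)<\omega_{i+1}\le\theta_{i+1}$, and part 1 follows. If $s>\sigma_{i+1}$, then part 2 forces $\theta_{i+1}<E_{i+1}(s)$. This proves part 3 for all types but the first, for which it is immediate. ∎

On a fine regular grid, the *Riley equilibrium* $(x^\star,w^\star)$ has wages
$$w^\star(s)=\min\{\theta_n,E_1(s),\dots,E_n(s)\}. \tag{3}$$
Type $i$ sends $\sigma_{i+1}$ with probability $p_i$ and $\sigma_i$ otherwise, where $p_n=0$ and
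$$\pi_ip_i(\omega_{i+1}-\theta_i)=\pi_{i+1}(1-p_{i+1})(\theta_{i+1}-\omega_{i+1}). \tag{4}$$
The $p_i$ are nonnegative and tend to zero with the mesh.

This profile is a PE. By Lemma 1, $w^\star(s)=\min\{\theta_n,E_i(s)\}$ for $\sigma_i\le s<\sigma_{i+1}$, so $w^\star(\sigma_i)=\omega_i$. If $p_i>0$, then $\omega_{i+1}=E_i(\sigma_{i+1})$. Type $i$ thus earns $U_i$ on its support and at most $U_i$ elsewhere. Equation (4) says that on-path wages are posterior means.

**Learning dynamics.** An *interior initialization* consists of fully mixed strategies $x_i^0$ and arbitrary wages $w^0(s)\in[\theta_1,\theta_n]$. The updates are
$$x_i^t(s)\ \propto\ x_i^0(s)\exp\Big(\gamma_i(t)\sum_{k<t}\big(w^k(s)-c_i(s)\big)\Big), \tag{5}$$
$$w^{t+1}(s)=w^t(s)+\gamma_0(t)\big(m^t(s)-w^t(s)\big). \tag{6}$$
Here $\gamma_i(t)=\eta_i(t+1)^{-b_i}$, with $\eta_i>0$, $\eta_0\le1$ and $b_i\in[0,1)$. We write $\beta_i(t):=t\gamma_i(t)$. The rates are *ordered* if
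$$0\le b_0<b_1<\dots<b_n<1. \tag{7}$$

Rule (5) is entropic dual averaging [Mertikopoulos and Zhou, 2019]. Rule (6) is gradient ascent on the posterior expected payoff at $s$. When all exponents are positive, each rule has no regret on its own feedback sequence.

**Losses and thresholds.** Let $y^t=\frac1t\sum_{k<t}w^k$ be the average wage schedule. Omitting time indices, define
$$V_i=\max_{s\in\Sigma}\,[y(s)-c_i(s)],\qquad L_i(s)=V_i-y(s)+c_i(s)\ge0,$$
$$v_i=\sum_sx_i(s)\,[w(s)-c_i(s)],\qquad g_i(s)=w(s)-c_i(s)-v_i .$$
The *loss* $L_i(s)$ measures how poorly $s$ has performed in the past. The *payoff difference* $g_i(s)$ compares its current payoff with that of $x_i$.

If $L_i(s)=0$ and $L_{i+1}(s')=0$, then $d_i(s)\le V_{i+1}-V_i\le d_i(s')$. Hence there is a unique *threshold* $z_i\in[s,s']$ with
$$d_i(z_i)=V_{i+1}-V_i,$$
and it depends continuously on $y$. With $z_0=0$ and $z_n=\bar s$, we have $z_0\le\dots\le z_n$ and
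$$L_i(s)=0\ \Longrightarrow\ z_{i-1}\le s\le z_i, \tag{8}$$
$$L_{i+1}(s)-L_i(s)=d_i(z_i)-d_i(s). \tag{9}$$

## 3 Global Last-iterate Convergence

**Theorem 1.** *For every $(\theta,\pi,c)$ there is $h_0>0$ with the following property. On every regular grid of mesh at most $h_0$, for all ordered rates and every interior initialization, the dynamics (5)–(6) satisfy*
$$(x^t,w^t)\longrightarrow(x^\star,w^\star).$$
*The posteriors also converge at every signal.*

**Corollary 1.** *If a grid of mesh at most $h_0$ contains $r_1,\dots,r_n$, then under ordered rates $x_i^t(r_i)\to1$ and $w^t(r_i)\to\theta_i$ for all $i$, from every interior initialization.*

The corollary includes priors with $\pi_n$ close to one, for which every type prefers the pooling PE at signal $0$ to the Riley outcome.

We first show that a condition on the rates is needed. The proof of Theorem 1 then has three steps: we locate the thresholds approximately, deduce exact convergence of the values $V_i$, and pass to the last iterate.

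### 3.1 Limitations without Ordered Rates

**Proposition 1.** *Suppose that $b_1>b_i$ for all $i\ge2$. On every grid there is a nonempty open set of interior initializations from which $x_i^t(0)\to1$ for all $i$.*

*Proof.* Fix $\hat\theta$ strictly between $\theta_1$ and the prior mean. For $s\ne0$, put $q_i^t(s)=x_i^t(s)/x_i^t(0)$. Suppose that $w^k(s)\le\hat\theta\le w^k(0)$ for all $s\neq0$ and $k\le t$. With $C=\theta_n-\theta_1+c_1(\bar s)$, rule (5) gives
$$q_i^0(s)e^{-C\beta_i(t)}\le q_i^t(s)\le q_i^0(s)e^{-c_i(s)\beta_i(t)} .$$
For $i\ge2$, the quantity $C\beta_1(t)-c_i(s)\beta_i(t)$ is bounded above in $t$. Choose all $q_i^0(s)$, and all ratios $q_i^0(s)/q_1^0(s)$ with $i\ge2$, sufficiently small. The displayed bounds then imply $m^t(s)\le\hat\theta\le m^t(0)$, whatever the value of $t$. By (6), the wage inequalities extend to time $t+1$. If they hold initially, they hold forever, and $q_i^t(s)\to0$. ∎

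### 3.2 Limit States

For the rest of Section 3 the rates are ordered. A *limit state* is an accumulation point of $(x^t,\mu^t,w^t,y^t)$. The quantities $V_i,L_i,v_i,g_i,z_i$ are continuous functions of the state, so they are defined at limit states. The belief $\mu$ is part of the state and is therefore defined at unused signals too.

**Lemma 2.** *Let $\alpha_t>0$ with $\sum_t\alpha_t=\infty$, and let $f^t$ be a real sequence with $\limsup_t(f^{t+1}-f^t)\le0$. Suppose that, for some $\rho>0$, we have $f^{t+1}-f^t\le-\rho\alpha_t$ at all large $t$ with $f^t\ge\lambda$. Then $\limsup_tf^t\le\lambda$.*

*Proof.* Since $\sum_t\alpha_t=\infty$, the sequence is below $\lambda$ infinitely often. A late excursion above $\lambda$ starts within $o(1)$ of $\lambda$ and then decreases. ∎

We usually apply Lemma 2 to a bound $f^{t+1}-f^t\le\alpha_t(D^t+o(1))$, where $D^t$ depends on the state and possibly on an index from a finite set. By compactness, it suffices to check that $D<0$ at each limit state reached along times with $f^t\ge\lambda$ and a constant index.

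Let $\kappa=\min_{i,s}x_i^0(s)$. Rule (5) gives
$$\kappa\, e^{-\beta_i(t)L_i^t(s)}\le x_i^t(s)\le\kappa^{-1}e^{-\beta_i(t)L_i^t(s)} . \tag{10}$$
Losses are bounded, $\beta_i$ grows polynomially, and $\beta_n=o(\beta_i)$ for $i<n$. Hence, for every $\rho>0$, every $i<n$ and all large $t$,
$$L_i^t(s)\ge\rho\ \Longrightarrow\ x_i^t(s)\le t^{-2}x_n^t(s). \tag{11}$$

For nonempty $S\subseteq\Sigma$, let $v_{i,S}$ be the expected payoff of type $i$ conditional on sending a signal in $S$. Define the smoothed value
$$V_{i,S}^t=\frac1{\beta_i(t)}\log\sum_{s\in S}x_i^0(s)e^{\beta_i(t)(y^t(s)-c_i(s))}=\max_{s\in S}\,[y^t(s)-c_i(s)]+o(1).$$
The second estimate below is the usual potential bound for exponential weights [Cesa-Bianchi and Lugosi, 2006].

**Lemma 3.** *As $t\to\infty$,*
$$\log x_i^{t+1}(s)-\log x_i^t(s)=\gamma_i(t)\big(g_i^t(s)+b_iL_i^t(s)+o(1)\big), \tag{12}$$
$$(t+1)V_{i,S}^{t+1}\le tV_{i,S}^t+v_{i,S}^t+o(1). \tag{13}$$

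*Proof.* Since $t(\gamma_i(t+1)-\gamma_i(t))=-(b_i+o(1))\gamma_i(t)$, the exponent in (5) changes by
$$\gamma_i(t)\big(w^t(s)-c_i(s)+b_iL_i^t(s)-b_iV_i^t+o(1)\big).$$
The logarithm of the normalizing constant changes by the $x_i^t$-average of this expression, plus $O(\gamma_i(t)^2)$. By (10), $\sum_sx_i^t(s)L_i^t(s)\to0$. This proves (12).

For any vector $G$, the function $\gamma\mapsto\gamma^{-1}\log\sum_{s\in S}x_i^0(s)e^{\gamma G(s)}$ is nondecreasing, by Jensen's inequality and $x_i^0(S)\le1$. Replacing $\gamma_i(t+1)$ by $\gamma=\gamma_i(t)$ therefore gives
$$(t+1)V_{i,S}^{t+1}\le tV_{i,S}^t+\frac1\gamma\log\sum_{s\in S}\frac{x_i^t(s)}{x_i^t(S)}e^{\gamma(w^t(s)-c_i(s))}.$$
The last term is $v_{i,S}^t+O(\gamma)$. ∎

We say that type $i$ *uses* $s$ if $x_i(s)>0$. It *shares* $s$ if it uses $s$ and some higher type does too. Let $\delta:=\min_{i<n}\pi_i(\theta_{i+1}-\theta_i)$.

**Lemma 4.** *Every limit state has the following properties.*

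1. *For all $s$, $w(s)=\sum_i\mu(i\mid s)\theta_i$. At used signals, $\mu$ obeys Bayes' rule.*
2. *If $L_i(s)>0$, then $x_i(s)=0$. If also $i<n$, then $\mu(i\mid s)=0$.*
3. *If $L_j(s)>0$ for all $j<l$, then $w(s)\ge\theta_l$.*
4. *Let type $i$ use $s$, and let $l$ be the highest type that uses $s$. If $l=i$, then $w(s)\le\theta_i$. If $l>i$, then $s=z_i=z_{l-1}$ and $w(s)\le\theta_l-\delta x_i(s)$.*

*Proof.* By (12), all log-probabilities change by $O(\gamma_1(t))$ per round. Hence $m^{t+1}(s)-m^t(s)=O(\gamma_1(t))=o(\gamma_0(t))$, however unlikely $s$ is. The error $e^t=|w^t(s)-m^t(s)|$ thus satisfies
$$e^{t+1}\le(1-\gamma_0(t))e^t+o(\gamma_0(t)),$$
and Lemma 2 gives $e^t\to0$. Bayes' rule passes to the limit at used signals, which proves part 1.

Part 2 follows from (10) and (11), and part 3 from parts 1 and 2. The first claim of part 4 follows from Bayes' rule. If $l>i$, then (8) gives $z_i\le z_{l-1}\le s\le z_i$, and the wage bound follows from $\mu(i\mid s)\ge\pi_ix_i(s)$. ∎

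In particular, each type shares at most one signal.

### 3.3 Locating the Thresholds

The next result is the central step. A type that shares a signal with higher types depresses the wage there. A slightly higher signal is not depressed in this way, so it gains ground until a low type finds it optimal. This pushes each threshold up to its Riley value.

**Proposition 2.** *For every $\varepsilon>0$ there is $h_\varepsilon>0$, depending only on $\varepsilon$ and $(\theta,\pi,c)$, such that every limit state on a grid of mesh at most $h_\varepsilon$ satisfies $|z_i-r_{i+1}|\le\varepsilon$ for all $i<n$.*

*Proof.* Take the infimum of $z_i$ over all limit states of all trajectories with ordered rates on grids of mesh at most $h$. Let $Z_i$ be the limit of this infimum as $h\downarrow0$. The $Z_i$ are nondecreasing in $i$. We write $o_h(1)$ for terms that vanish with the mesh, uniformly over limit states.

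We prove $Z_i\ge r_{i+1}$ by induction, starting from $Z_0=0=r_1$. Let $1\le i<n$, assume that $Z_{j-1}\ge r_j$ for all $j\le i$, and suppose that $Z_i<r_{i+1}$.

The induction hypothesis has two consequences for $j\le i$ at every limit state. Since $V_1\ge y(0)\ge\theta_1$,
$$V_j=V_1+\sum_{k<j}d_k(z_k)\ge U_j^R-o_h(1). \tag{14}$$
If type $j$ uses $s'$ without sharing it, then Lemma 4 and (8) give
$$w(s')-c_j(s')\le\theta_j-c_j(z_{j-1})\le U_j^R+o_h(1). \tag{15}$$

Put
$$\Gamma=\theta_{i+1}-c_i(Z_i)-U_i^R>0,\qquad \xi=\min\{\Gamma/2,\ \delta/4\}.$$
Choose $\zeta\in(Z_i,r_{i+1})$ such that $c_i(\zeta)-c_i(Z_i)<\xi$ and $\theta_n-c_j(\zeta)\ne U_j^R$ for all $j\le i$. The second requirement excludes only finitely many points. Define
$$J=\{j\le i:\ \theta_n-c_j(\zeta)>U_j^R\}.$$
Since $\zeta<r_{i+1}$, we have $i\in J$. If $j\in J$ and $j<i$, then $j+1\in J$, because $\zeta>Z_j\ge r_{j+1}$ and
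$$[U_{j+1}^R+c_{j+1}(\zeta)]-[U_j^R+c_j(\zeta)]=d_j(r_{j+1})-d_j(\zeta)<0 .$$

Let $s$ be the first grid point with $s\ge\zeta$. For $j\le i$ outside $J$, inequality (14) and $y(s)\le\theta_n$ show that $L_j(s)>0$ at every limit state, once the mesh is small.

**Claim.** *For small mesh, consider a limit state with $\min_{j\in J}L_j(s)>0$, and let $j$ attain this minimum. Then $g_j(s)\ge0$.*

*Case 1: $z_j\ge s$.* All types up to $i$ have positive loss at $s$. By (9), $L_l(s)\ge L_j(s)>0$ for every $l>j$ as well. Lemma 4(3) gives $w(s)=\theta_n$, so $s$ pays type $j$ exactly $\theta_n-c_j(s)$. A signal that $j$ uses without sharing pays less, by (15) and $j\in J$. A shared signal equals $z_j\ge s$, so it pays no more. Thus $g_j(s)\ge0$.

*Case 2: $z_j<s$.* By (9), $L_{j+1}(s)<L_j(s)$. Hence $j+1\notin J$, which means that $j=i$. By (8) and Lemma 4(3), $w(s)\ge\theta_{i+1}$. Put $\Delta=c_i(s)-c_i(Z_i)$. By (15), the payoff of type $i$ at $s$ exceeds its payoff at each used, unshared signal by at least $\Gamma-\Delta-o_h(1)$.

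Let $p$ be the probability that type $i$ puts on its shared signal, with $p=0$ if there is none. If $p>0$, that signal is $z_i$. Let $l$ be the highest type that uses it. Since $z_{l-1}=z_i<s$, all types below $l$ have positive loss at $s$. Parts 3 and 4 of Lemma 4 give
$$w(s)\ge\theta_l\ge w(z_i)+\delta p .$$
Also $c_i(s)-c_i(z_i)\le\Delta+o_h(1)$, by the definition of $Z_i$. Altogether,
$$g_i(s)\ge(1-p)\Gamma+\delta p^2-\Delta-o_h(1)\ge\xi-\Delta-o_h(1).$$
The last inequality follows by considering $p\le\frac12$ and $p>\frac12$ separately. The right-hand side is positive for small mesh, by the choice of $\zeta$. This proves the claim.

Now fix a trajectory on such a grid, and let
$$f^t=\min_{j\in J}\,[V_{j,\Sigma}^t-y^t(s)+c_j(s)]=\min_{j\in J}L_j^t(s)+o(1).$$
If $j$ attains the first minimum at time $t$, then (13) yields
$$f^{t+1}-f^t\le\frac{-f^t-g_j^t(s)+o(1)}{t+1}.$$
By the claim, Lemma 2 applies for every $\lambda>0$, so $\limsup f^t\le0$. Every limit state therefore has $L_j(s)=0$ for some $j\le i$, and (8) gives $z_i\ge s\ge\zeta$. This holds for all trajectories on all sufficiently fine grids, so $Z_i\ge\zeta$. The contradiction completes the induction.

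It remains to bound the thresholds from above. We now have $V_n\le\theta_n-c_n(z_{n-1})\le U_n^R+o_h(1)$, and hence
$$\sum_{i=1}^{n-1}d_i(z_i)=V_n-V_1\le\sum_{i=1}^{n-1}d_i(r_{i+1})+o_h(1).$$
Each term on the left is at least $d_i(r_{i+1})-o_h(1)$. It follows that $z_i=r_{i+1}+o_h(1)$ for every $i<n$. ∎

### 3.4 Convergence of Values

Fix a small $\varepsilon>0$, and then $h_0\le h_\varepsilon$, so that the intervals $[r_i-\varepsilon,r_i+\varepsilon]$ are disjoint and every regular grid of mesh at most $h_0$ satisfies
$$|\sigma_i-r_i|\le\varepsilon\quad(i\le n),\qquad \theta_{i+1}-c_i(r_{i+1}-\varepsilon)\le U_i+\delta/4\quad(i<n). \tag{16}$$
This is possible by (1). We also take $h_0$ small enough that the Riley equilibrium is defined as in Section 2. Fix such a grid.

By Proposition 2, the thresholds $z_1,\dots,z_{n-1}$ of a limit state are distinct. Thus type $i<n$ can share a signal only with type $i+1$, and that signal lies in
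$$B_i:=\{s\in\Sigma:\ s\ge r_{i+1}-\varepsilon\}.$$
Lemma 4(4), (16) and $\theta_i\le\theta_{i+1}-\delta$ show that, if type $i$ uses $s\in B_i$, then
$$w(s)-c_i(s)\le U_i+\frac\delta4-\begin{cases}\delta x_i(s)&\text{if $i$ shares $s$,}\\ \delta&\text{otherwise.}\end{cases} \tag{17}$$
Set $B_n=\emptyset$.

**Proposition 3.** *$V_i^t\to U_i$ for every $i$.*

*Proof.* Assume the result for all $j<i$. At limit states we then have $L_j=E_j-y$ for $j<i$.

*Lower bound.* For $i=1$ we have $V_1\ge\theta_1=U_1$. Let $i>1$ and $\lambda<\omega_i$. By Lemma 1(2), $E_j(\sigma_i)\ge\omega_i$ for all $j<i$. At a limit state with $y(\sigma_i)\le\lambda$, all these types have positive loss at $\sigma_i$, so $w(\sigma_i)\ge\theta_i>\lambda$. Since $y^{t+1}-y^t=(w^t-y^t)/(t+1)$, Lemma 2 applied to $-y^t(\sigma_i)$ gives $\liminf y^t(\sigma_i)\ge\lambda$. Letting $\lambda\uparrow\omega_i$ yields $\liminf V_i^t\ge U_i$.

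*Upper bound.* Let $f^t$ be the maximum of $V^t_{i,S}$ over the nonempty sets $S\in\{B_i,\Sigma\setminus B_i\}$. Then $f^t=V_i^t+o(1)$. Let $S$ attain the maximum at time $t+1$. We have $x_i^{t+1}(S)\ge\frac12$, and hence $x_i^t(S)\ge\frac12-o(1)$. By (13),
$$f^{t+1}-f^t\le\frac{v_{i,S}^t-f^t+o(1)}{t+1}.$$
By Lemma 2, it suffices to prove $v_{i,S}\le U_i$ at limit states with $V_i>U_i$ and $H:=x_i(S)\ge\frac12$.

Suppose that $S=B_i$, and let $p\le H$ be the probability of the shared signal. Since $(H-p)+p^2\ge(H-p)^2+p^2\ge H^2/2$, inequality (17) gives
$$v_{i,S}\le U_i+\frac\delta4-\delta\,\frac{(H-p)+p^2}{H}\le U_i .$$

Suppose that $S=\Sigma\setminus B_i$, and let type $i$ use $s\in S$. Then $w(s)\le\theta_i$, so it is enough to show that $\theta_i\le E_i(s)$. This is clear for $i=1$. For $i>1$,
$$E_i(s)<V_i+c_i(s)=y(s)\le E_{i-1}(s).$$
By (2), $\min\{\theta_i,E_{i-1}(s)\}\le E_i(s)$. Hence $\theta_i\le E_i(s)$. ∎

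### 3.5 From Values to the Last Iterate

At every limit state we now have $L_i=E_i-y\ge0$ for all $i$. Zero loss for type $i$ at $s$ requires $E_i(s)=\min_jE_j(s)$. By Lemma 1,
$$L_i(s)=0\ \Longrightarrow\ \sigma_i\le s<\sigma_{i+1},\quad\text{or}\quad s=\sigma_{i+1}\text{ and }E_i(s)=\omega_{i+1}. \tag{18}$$
Thus only type $i$ can use a signal strictly between $\sigma_i$ and $\sigma_{i+1}$, and only types $i$ and $i+1$ can use $\sigma_{i+1}$.

Two lemmas rule out persistent oscillations. The first shows that lower types leave an unprofitable signal quickly enough to protect its wage.

**Lemma 5.** *Let $l\le n$, and suppose that $v_j\ge U_j$ at all limit states for every $j<l$. Then at all limit states and for all $s$,*
$$w(s)\ge\min\{\theta_l,E_1(s),\dots,E_{l-1}(s)\}.$$

*Proof.* If the minimum is at most $\theta_1$, there is nothing to prove. Otherwise take any $\lambda$ below it with $\theta_k<\lambda<\theta_{k+1}$ for some $k<l$. Define
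$$N^t=\sum_{j\le k}\pi_jx_j^t(s)(\lambda-\theta_j),\qquad P^t=\sum_{j>k}\pi_jx_j^t(s)(\theta_j-\lambda),\qquad f^t=\log\frac{N^t}{P^t}.$$
The increments of $f^t$ are $O(\gamma_1(t))$. Let $3\rho=\min_{j\le k}E_j(s)-\lambda>0$, and consider a large $t$ with $f^t\ge0$. Then $m^t(s)\le\lambda$, so $g_j^t(s)\le-3\rho+o(1)$ for every $j\le k$.

If $L_j^t(s)\le\rho$, then (12) gives $x_j^{t+1}(s)\le e^{-\rho\gamma_k(t)}x_j^t(s)$. If $L_j^t(s)>\rho$, then (11), (12) and $P^t\le N^t$ give $x_j^{t+1}(s)=O(t^{-2})N^t$. Consequently,
$$\frac{N^{t+1}}{N^t}\le e^{-\rho\gamma_k(t)}+O(t^{-2}),\qquad \frac{P^{t+1}}{P^t}\ge1-O(\gamma_{k+1}(t)).$$
Since $\gamma_{k+1}=o(\gamma_k)$, we obtain $f^{t+1}-f^t\le-\rho\gamma_k(t)/2$. Lemma 2 gives $\limsup f^t\le0$, so every limit state has posterior mean at least $\lambda$ at $s$. Now let $\lambda$ increase to the minimum. ∎

**Lemma 6.** *At every limit state and for every $i$, the strategy $x_i$ is supported on $\{\sigma_i,\sigma_{i+1}\}$, with $x_i(\sigma_i)\ge\frac12$ and $v_i\ge U_i$.*

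*Proof.* Assume the result for all $j<i$. Lemmas 5 and 1(2) give $w(\sigma_i)\ge\omega_i$. Thus $\sigma_i$ pays type $i$ at least $U_i$ at every limit state.

*Support.* Fix $M\ge|\Sigma|$. Put $M_s=1$ for $s=\sigma_{i+1}$ and $M_s=M$ otherwise, and let
$$f^t=\max_{s\ne\sigma_i}\ \log\frac{M_sx_i^t(s)}{x_i^t(\sigma_i)} .$$
If $s$ attains the maximum at time $t+1$, then (12) gives
$$f^{t+1}-f^t\le\gamma_i(t)\big(g_i^t(s)-g_i^t(\sigma_i)+b_iL_i^t(s)+o(1)\big).$$

Consider a limit state reached along times with $f^t\ge0$ and constant $s$. There, $M_sx_i(s)$ is at least as large as each of three numbers: $x_i(\sigma_i)$, $x_i(\sigma_{i+1})$, and the total probability of all other signals. Hence $M_sx_i(s)\ge\frac13$. In particular, type $i$ uses $s$ and $L_i(s)=0$.

By (18), there are two possibilities. If $\sigma_i<s<\sigma_{i+1}$, then $s$ pays at most $\theta_i-c_i(s)$, which is below $U_i$ by Lemma 1(3). If $s=\sigma_{i+1}$, then $s\in B_i$, and by (17) it pays at most $U_i+\delta/4-\delta/3<U_i$. In both cases $g_i(s)<g_i(\sigma_i)$.

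Lemma 2 gives $\limsup f^t\le0$. Since $M$ is arbitrary, the support is as claimed, and $x_i(\sigma_{i+1})\le x_i(\sigma_i)$.

*Payoff.* If $i=n$ or $E_i(\sigma_{i+1})\ne\omega_{i+1}$, then (18) gives $x_i(\sigma_i)=1$, and we are done. Otherwise write $s=\sigma_{i+1}$ and $\omega=E_i(s)\in(\theta_i,\theta_{i+1}]$, and let
$$F=\pi_ix_i(s)(\omega-\theta_i)-\pi_{i+1}x_{i+1}(s)(\theta_{i+1}-\omega).$$
At a limit state in which $s$ is used, $w(s)<\omega$ if and only if $F>0$. Since $\gamma_{i+1}=o(\gamma_i)$, equation (12) gives
$$F^{t+1}-F^t=\gamma_i(t)\Big[\pi_i(\omega-\theta_i)\,x_i^t(s)\big(g_i^t(s)+b_iL_i^t(s)\big)+o(1)\Big].$$
At a limit state with $F>0$, type $i$ uses $s$, so $L_i(s)=0$. Moreover, $s$ pays less than $U_i$, whereas $\sigma_i$ pays at least $U_i$ and has probability at least $\frac12$. Hence $g_i(s)<0$.

By Lemma 2, $F\le0$ at all limit states. Therefore $s$ pays type $i$ at least $U_i$ whenever it is used, and $v_i\ge U_i$. ∎

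*Proof of Theorem 1.* Lemma 6 and Lemma 5 with $l=n$ give $w\ge w^\star$ at every limit state. For the reverse inequality we use the following claim.

**Claim.** *Let $i<l$ and $\theta_i<E_i(s)<\theta_l$. Suppose that, at every limit state, $\mu(\cdot\mid s)$ is supported on $\{i,l\}$ and $w(s)>E_i(s)$ implies $g_i(s)>0$. Then $w(s)\le E_i(s)$ at every limit state.*

To prove it, take $\lambda\in(E_i(s),\theta_l)$ and set
$$f^t=\log\frac{\pi_lx_l^t(s)(\theta_l-\lambda)}{\pi_ix_i^t(s)(\lambda-\theta_i)} .$$
By (12) and $\gamma_l=o(\gamma_i)$, we have $f^{t+1}-f^t\le\gamma_i(t)(-g_i^t(s)+o(1))$. A limit state reached along times with $f^t\ge0$ has $w(s)\ge\lambda$, and hence $g_i(s)>0$. Lemma 2 gives $\limsup f^t\le0$, so $w(s)\le\lambda$ at all limit states. Letting $\lambda\downarrow E_i(s)$ proves the claim.

*On-path wages.* We show by induction that $w(\sigma_i)=\omega_i$ at all limit states. Signal $\sigma_1$ is used by type 1 alone, so $w(\sigma_1)=\theta_1$. Suppose that $w(\sigma_i)=\omega_i$, and let $s=\sigma_{i+1}$. This signal is used, and its posterior is supported on $\{i,i+1\}$. If $\omega_{i+1}=\theta_{i+1}$, then $w(s)\le\omega_{i+1}$ is immediate. Otherwise $\omega_{i+1}=E_i(s)$, and Lemma 6 gives
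$$g_i(s)=x_i(\sigma_i)\big(w(s)-E_i(s)\big).$$
The claim with $l=i+1$ yields $w(s)\le\omega_{i+1}$. This completes the induction. By (18) and Lemma 6, it also shows that $v_i=U_i$ for all $i$.

*Off-path wages.* Let $i<n$ and $\sigma_i<s<\sigma_{i+1}$. By (18) and Lemma 4(2), $\mu(\cdot\mid s)$ is supported on $\{i,n\}$. Lemma 1 gives $\theta_i<E_i(s)<\theta_n$, and we have $g_i(s)=w(s)-E_i(s)$. The claim with $l=n$ yields $w(s)\le E_i(s)=w^\star(s)$. For $s>\sigma_n$, we have $w(s)\le\theta_n=w^\star(s)$.

Every limit state thus has $w=w^\star$. By Lemma 6 and Bayes' rule, the probabilities $x_i(\sigma_{i+1})$ satisfy (4), which determines them recursively from $p_n=0$. Hence $x=x^\star$. Finally, each limiting posterior is supported on a fixed set of at most two types and has mean $w^\star(s)$, so it is unique too. A bounded sequence with a single accumulation point converges. ∎

## 4 Constant Step Sizes with Two Types

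We now take $n=2$ and consider the finite-action algorithms of Sahitaj et al. [2026]. The Receiver chooses from a finite wage set $A\subset[\theta_1,\theta_2]$ that contains both endpoints, and $w^t(s)$ denotes the expected wage.

Under entropic online mirror ascent (OMA), the probability of a signal or wage is proportional to its initial probability times $\exp(\eta\cdot\text{cumulative feedback})$. Optimistic OMA counts the latest feedback twice. The feedback is $w^t(s)-c_i(s)$ for the Sender and $\sum_i\mu^t(i\mid s)u_R(i,s,a)$ for the Receiver. Each player may use either algorithm with any constant $\eta>0$. The two Sender types use the same $\eta$.

Write $r=r_2$ and $d=d_1$. Let $s^+$ be the first grid point strictly above $r$, and define $z^+$ by
$$d(z^+)=\theta_2-\theta_1-c_2(s^+).$$
On fine grids $0<z^+<r$, and both $z^+$ and $s^+$ tend to $r$ with the mesh. Let $W=\Sigma\cap[z^+,r]$.

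**Theorem 2.** *Suppose that $\Sigma$ and $A$ have sufficiently small mesh, depending only on $(\theta,\pi,c)$. From every fully mixed initialization:*

1. *The Receiver's action converges to $\theta_1$ at each $s<z^+$ and to $\theta_2$ at each $s>r$.*
2. *$x_1^t(\{0\}\cup W)\to1$ and $x_2^t(W\cup\{s^+\})\to1$.*

*In particular, if $W=\emptyset$, then the last iterate converges to a separating PE with the outcome of the Riley equilibrium.*

The condition $W=\emptyset$ says exactly that $s^+$ is the unique maximizer in (2).

*Proof.* Translate wages so that $\theta_1=0$, and let $h$ bound both meshes. Include the Receiver's mixed actions and $\bar m^t=\frac1t\sum_{k<t}m^k$ in the state, and write $z=z_1$.

Under both algorithms, $\log x_i^t(s)=-\eta tL_i^t(s)+O(1)$. At a limit state, types therefore use only signals with zero loss. By (9),
$$m(s)=0\ \text{ for }s<z,\qquad m(s)=\theta_2\ \text{ for }s>z. \tag{19}$$
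The Receiver's cumulative feedback for wage $a$ at $s$ is $-\frac t2(a-\bar m^t(s))^2$, up to a term independent of $a$. At a limit state, the Receiver thus uses only wages nearest to $\bar m(s)$, and $|w(s)-\bar m(s)|\le h/2$. If $m^t(s)$ converges to $0$ or to $\theta_2$, then the Receiver's action and $y^t(s)$ converge to the same value.

*Upper bound on $z$.* At a limit state, let $s\ge z$ be a signal with $L_2(s)=0$. Then
$$c_1(r)=\theta_2\ge y(s)\ge V_2+c_2(z)=V_1+c_1(z)\ge c_1(z),$$
so $z\le r$. By (19), $m^t(s)\to\theta_2$ for every $s>r$. All limit states therefore satisfy $V_2\ge\theta_2-c_2(s^+)=d(z^+)$.

*Lower bound on $z$.* Let $\zeta$ be the minimum of $z$ over the limit states of the trajectory. By (19), $y^t(s)\to0$ for $s<\zeta$. Suppose that $\zeta<z^+$.

At any limit state with $z=\zeta$, we have $V_1=V_2-d(\zeta)>0$. A signal with zero loss for type 1 then has $y>0$, so it is at least $\zeta$. By (8), it is also at most $\zeta$. Hence $\zeta\in\Sigma$, $x_1(\zeta)=1$ and $L_1(\zeta)=L_2(\zeta)=0$.

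Let $\zeta'$ be the next grid point. Every limit state satisfies
$$m(\zeta)\le\pi_2\,m(\zeta').$$
Indeed, if $z>\zeta$, then $m(\zeta)=0$. If $z=\zeta$, then $x_1(\zeta)=1$ gives $m(\zeta)\le\pi_2\theta_2$, while $m(\zeta')=\theta_2$.

Averaging over time gives the same inequality for $\bar m$, and hence $w(\zeta)\le\pi_2w(\zeta')+h$ at all limit states. Averaging once more gives $y(\zeta)\le\pi_2y(\zeta')+h$.

Return to a limit state with $z=\zeta$. Since $L_2(\zeta)=0$, we have $y(\zeta)\ge V_2\ge d(z^+)$ and $y(\zeta')\le y(\zeta)+c_2(\zeta')-c_2(\zeta)$. Combining these inequalities,
$$\pi_1\,d(z^+)\le h+c_2(\zeta')-c_2(\zeta).$$
As $h\to0$, the right-hand side vanishes uniformly, while the left-hand side tends to $\pi_1d(r)>0$. This is a contradiction for small $h$.

Thus $z\in[z^+,r]$ at every limit state, and (19) proves part 1. By (8), type 1 uses only signals up to $r$. Those below $z^+$ all have $y=0$, so among them only signal $0$ can have zero loss. Similarly, type 2 uses only signals from $z^+$ upward. Those above $r$ all have $y=\theta_2$, so among them only $s^+$ can have zero loss. This proves part 2. ∎

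## References

- E. M. Azevedo and D. Gottlieb. Perfect competition in markets with adverse selection. *Econometrica*, 85, 2017.
- V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29, 1997.
- E. Calvano, C. Possnig and J. Tolvanen. The algorithmic advantage: How reinforcement learning generates rich communication. arXiv:2602.12035, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- I.-K. Cho and D. M. Kreps. Signaling games and stable equilibria. *Quarterly Journal of Economics*, 102, 1987.
- I.-K. Cho and J. Sobel. Strategic stability and uniqueness in signaling games. *Journal of Economic Theory*, 50, 1990.
- P. Dubey and J. Geanakoplos. Competitive pooling: Rothschild–Stiglitz reconsidered. *Quarterly Journal of Economics*, 117, 2002.
- D. Fudenberg and K. He. Learning and type compatibility in signaling games. *Econometrica*, 86, 2018.
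- D. Fudenberg and K. He. Off-path experimentation and equilibrium selection. arXiv:2612.39646, 2026.
- J. Hofbauer and C. Pawlowitsch. The evolutionary dynamics of costly signaling. Working paper.
- H. J. Jacobsen, M. Jensen and B. Sloth. Evolutionary learning in signalling games. *Games and Economic Behavior*, 34, 2001.
- D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability*, 13, 2003.
- P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019.
- G. Nöldeke and L. Samuelson. A dynamic model of equilibrium selection in signaling markets. *Journal of Economic Theory*, 73, 1997.
- J. G. Riley. Informational equilibrium. *Econometrica*, 47, 1979.
- R. Sahitaj, A. Tsikiridis and M. Bichler. On the convergence of first-order methods in signaling games. *NeurIPS*, 2026. arXiv:2611.10619.
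- M. Spence. Job market signaling. *Quarterly Journal of Economics*, 87, 1973.
- E. O. Wagner. The dynamics of costly signaling. *Games*, 4, 2013.
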